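\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Algorithm}{Algorithm}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\numberwithin{equation}{section}

\begin{document}

\title[Local and global optima for normal structured matrices]{Local and global optima in the search for the closest normal structured matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

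\begin{abstract}
For a Hamiltonian, skew-Hamiltonian, per-Hermitian, or perskew-Hermitian matrix of even order, we study the maximization of the norm of the diagonal by unitary structure-preserving similarities. We prove that if such a similarity can diagonalize the matrix, then every local maximum is global. This property does not survive perturbations: on open sets of $4\times4$ matrices, structure-preserving Jacobi rotations miss the optimal distance by an arbitrarily large factor. We add two kinds of transformations and obtain an algorithm that, for every structured input and every starting point, reduces the off-diagonal norm linearly until it is within a constant factor of its global minimum. The rate and the factor depend only on the order of the matrix; they are not explicit.
\end{abstract}

\maketitle

\section{Introduction}

Let $\N$ be the set of normal matrices and let $\Ss$ be a class of structured matrices. For $A\in\Ss$, the closest normal structured matrix is a solution of
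\begin{equation}\label{problem}
\min_{N\in\N\cap\Ss}\|A-N\|_F.
\end{equation}
In the absence of structure, Gabriel~\cite{Gabriel} and Ruhe~\cite{Ruhe87} treated this problem by making the diagonal of a unitary similarity of $A$ as large as possible; see~\cite{NP} for a recent survey. Begovi\'c Kova\v{c}~\cite{BK} extended their approach to four classes of complex $2n\times2n$ matrices:
\begin{itemize}
\item Hamiltonian, $(JA)^H=JA$, and skew-Hamiltonian, $(JA)^H=-JA$,
\item per-Hermitian, $(FA)^H=FA$, and perskew-Hermitian, $(FA)^H=-FA$.
\end{itemize}
Here $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, and $F=F_{2n}$ is the identity with its columns in reverse order.

Throughout, $\Ss$ is one of these classes. By $\G$ we denote the group of unitary matrices that commute with $J$ in the first two cases and with $F$ in the last two. These are the unitary symplectic and the unitary perplectic matrices. The objective function of~\cite{BK} is
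\begin{equation}\label{objective}
f(Z)=f_A(Z)=\|\diag(Z^HAZ)\|_F^2,\qquad Z\in\G.
\end{equation}
Set $\off(A)=\|A-\diag(A)\|_F$ and
$$\D=\{ZDZ^H \mid Z\in\G,\ D\in\Ss\text{ diagonal}\}\subset\N\cap\Ss.$$
For a fixed $Z$, the matrix $ZDZ^H$ is closest to $A$ when $D=\diag(Z^HAZ)$. Hence, maximizing $f$ means computing
\begin{equation}\label{nu}
\nu(A):=\min_{N\in\D}\|A-N\|_F=\min_{Z\in\G}\off(Z^HAZ).
\end{equation}

The spectrum of a structured matrix is symmetric about a line, which we call the \emph{critical axis}. It is the imaginary axis for Hamiltonian and perskew-Hermitian matrices, and the real axis otherwise. The set $\D$ contains every normal structured matrix with no eigenvalue on this axis. Thus~\eqref{problem} and~\eqref{nu} have the same value if some solution of~\eqref{problem} has no such eigenvalue, which is the setting of~\cite{BK}. In general $\nu(A)$ can be larger.

The accumulation points of the Jacobi-type algorithm in~\cite{BK} are stationary points of $f$. In the experiments reported there, the algorithm also diagonalizes the test matrices taken from $\D$. It was left unexplained why it does so, and how a computed point compares with the optimum.

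The situation is similar for related methods. For the Jacobi methods for normal and commuting matrices~\cite{GH,BBM}, local quadratic convergence is known~\cite{Ruhe67,BBM}. For gradient-based pivoting, convergence to stationary points and local linear rates are studied in~\cite{ULC}. He and Kressner~\cite{HK1} pointed out the lack of global guarantees for optimization-based diagonalization. They gave randomized direct methods with error bounds~\cite{HK1,HK2}, which are not designed to preserve our structures. Canonical forms of normal structured matrices are given in~\cite{BFS}, together with a method that treats the Hermitian and the skew-Hermitian part of an exactly normal Hamiltonian matrix one after the other. For a different objective, $\|AA^H-A^HA\|_F^2$, all critical points are global minima~\cite{NS}.

We prove the following results for all four structures.
\begin{itemize}
\item[(a)] If $A\in\D$, then every local maximizer of $f$ diagonalizes $A$. If, in addition, $A$ has no eigenvalue on the critical axis, then the Hessian has a positive eigenvalue at every other stationary point (Theorem~\ref{tm:local}). In the latter case, the rotations of~\cite{BK} with sufficiently damped angles diagonalize $A$ from almost every starting point (Theorem~\ref{tm:damped}).
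\item[(b)] For $A\notin\D$, local optimality gives no approximation ratio, even when $n=2$. On open sets of inputs, monotone sequences of these rotations started at $I$ miss $\nu(A)$ by an arbitrarily large factor (Theorem~\ref{tm:trap}).
\item[(c)] Two additional kinds of transformations remove this defect. For every $A\in\Ss$ and every starting point, the normal structured matrices $N_k$ produced by Algorithm~\ref{agm} satisfy
$$\|A-N_k\|_F\leq\max\big\{(1-\delta_n)^k\|A-N_0\|_F,\ \nu(A)/\delta_n\big\},$$
where $\delta_n>0$ depends only on $n$ (Theorem~\ref{tm:cvg}). No separation of the eigenvalues, from each other or from the critical axis, is assumed. The constant comes from a compactness argument, and we do not estimate it.
\end{itemize}

The main difficulty lies in (a). A structure-preserving transformation must move each diagonal entry together with its mirror image in the critical axis. The interaction of the two adds a term of the wrong sign to the Hessian. On the larger set $\N\cap\Ss$, nonglobal local minimizers do occur for $A\in\D$ (Proposition~\ref{prop:full}). We control the interaction by working at the leftmost diagonal entry, the critical axis being horizontal. If that entry lies on the axis, we compare the spectra of two auxiliary pencils instead.

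Section~\ref{sec:conditions} contains the optimality conditions, and Section~\ref{sec:local} the theorem on local maxima. The algorithm is described in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:cvg}. The counterexamples are in Section~\ref{sec:examples}.

\section{Structured optimality conditions}\label{sec:conditions}

We write $[A,B]=AB-BA$ and $\langle A,B\rangle=\re\tr(A^HB)$.

\subsection{Reduction to per-Hermitian matrices}

Multiplication by $\imath$ turns Hamiltonian matrices into skew-Hamiltonian ones, and perskew-Hermitian matrices into per-Hermitian ones. The unitary matrix $\Theta=I_n\oplus(-\imath F_n)$ satisfies $\Theta^H(\imath J)\Theta=F$. Therefore, $A\mapsto\Theta^HA\Theta$ takes skew-Hamiltonian matrices to per-Hermitian matrices, and one group $\G$ to the other. Since $\Theta$ is a permutation matrix up to phases, it preserves $\off(\cdot)$. It is thus enough to treat one structure.

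From now on the proofs and the formulas are written for per-Hermitian matrices, so the critical axis is the real axis. Put $j'=2n+1-j$, so that $Fe_j=e_{j'}$. We write
$$A=X+\imath Y,\qquad D=\diag(A)=P+\imath Q,\qquad d_j=a_{jj}=p_j+\imath q_j,$$
with Hermitian $X=(x_{jl})$, $Y=(y_{jl})$ and real diagonal $P,Q$. The structure means that
$$FXF=X,\qquad FYF=-Y.$$
In particular, $d_{j'}=\bar d_j$ and the number
$$\beta_j:=x_{j'j}=e_j^HFXe_j$$
is real.

Let $\V_\pm$ be the eigenspaces of $F$ for the eigenvalues $\pm1$. They have the orthonormal bases $u_j^\pm=(e_j\pm e_{j'})/\sqrt2$, $1\leq j\leq n$. If $T$ commutes with $F$, then $T_\pm$ denotes its restriction to $\V_\pm$. The matrix $Y$ maps $\V_\pm$ into $\V_\mp$.

The next lemma is a form of the results in~\cite{BFS,Sal}. We include the short proof.

\begin{Lemma}\label{lemma:D}
A per-Hermitian matrix $A$ belongs to $\D$ if and only if $XY=YX$ and $X_+$, $X_-$ have the same eigenvalues, counted with multiplicity. This holds if $A$ is normal and has no real eigenvalue. If $A\in\D$, then $Y$ is a limit of nonsingular Hermitian matrices that commute with $X$ and anticommute with $F$.
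\end{Lemma}

\begin{proof}
The two conditions and the last assertion are invariant under $\G$, and they are clear for diagonal $A$.

Conversely, assume the two conditions. Each eigenspace of $X$ is invariant under $Y$ and meets $\V_+$ and $\V_-$ in subspaces of equal dimension. The singular value decompositions of $Y$ between these subspaces give orthonormal bases $(v_j^\pm)$ of $\V_\pm$ such that $Xv_j^\pm=\lambda_jv_j^\pm$ and $Yv_j^\pm=\sigma_jv_j^\mp$. The matrix defined by $Zu_j^\pm=v_j^\pm$ belongs to $\G$ and diagonalizes $A$.

Finally, if $A$ is normal with no real eigenvalue, then $Y$ is nonsingular and gives a similarity between $X_+$ and $X_-$.
\end{proof}

\subsection{First and second derivatives}

The Lie algebra of $\G$ is $\g=\{K\mid K^H=-K,\ FKF=K\}$. It is spanned by its diagonal elements and by the matrices
\begin{equation}\label{generator}
K_{jl}(z)=K_0+FK_0F,\qquad K_0=ze_je_l^H-\bar ze_le_j^H,\qquad j\neq l,\quad z\in\mathbb{C}.
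\end{equation}
The matrices $\exp K_{jl}(z)$ are the structure-preserving rotations of~\cite{BK}. We call them \emph{Jacobi rotations}.

We need two more objects. Let $\g_j$ be the space of those $K\in\g$ whose nonzero entries lie in the rows and columns $j$ and $j'$. For $1\leq j<l\leq n$, let $S_{jl}(\theta)\in\G$ be the real rotation by $\theta$ in the plane of $u_j^+$ and $u_l^+$, equal to the identity on the orthogonal complement.

Expanding $e^{-tK}Ae^{tK}$ and using $\langle D,[M,K]\rangle=-\langle[D,K],M\rangle$, we get
\begin{equation}\label{taylor}
f(e^{tK})=f(I)+2t\tr\big(([P,X]+[Q,Y])K\big)+t^2\Phi_A(K)+O(t^3)
\end{equation}
for $K\in\g$, where
\begin{equation}\label{Phi}
\Phi_A(K)=\|\diag[A,K]\|_F^2-\langle[D,K],[A,K]\rangle.
\end{equation}
The matrix $[P,X]+[Q,Y]$ belongs to $\g$, so $I$ is stationary exactly when this matrix vanishes. Consequently, if $I$ is a local maximizer of $f$, the following conditions hold.
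\begin{itemize}
\item[(C1)] The matrix $XP+YQ$ is Hermitian.
\item[(C2)] $\Phi_A(K)\leq0$ for all $j$ and all $K\in\g_j$.
\item[(C3)] If $j<l\leq n$ and $d_j=d_l\in\mathbb{R}$, then $f(S_{jl}(\theta))\leq f(I)$ for some $\theta$ with $\sin\theta\neq0$.
\end{itemize}

For an index $j$ we set
$$X_j=X-p_jI,\quad Y_j=Y-q_jI,\quad P_j=P-p_jI,\quad Q_j=Q-q_jI,\quad M_j=X_jP_j+Y_jQ_j.$$
Under (C1) the matrix $M_j$ is Hermitian. Since $M_je_j=0$, this gives
\begin{equation}\label{column}
P_jX_je_j+Q_jY_je_j=0.
\end{equation}

\begin{Lemma}\label{lemma:column}
Assume \textnormal{(C1)} and \textnormal{(C2)}, and fix $j$.
\begin{itemize}
\item[(i)] We have $y_{j'j}=0$.
\item[(ii)] Every $k\in\mathbb{C}^{2n}$ with $k_j=k_{j'}=0$ satisfies
\begin{equation}\label{main}
k^H(M_j-\beta_jP_jF)k\geq2(\re k^HXe_j)^2+2(\re k^HYe_j)^2+\sum_{l\neq j,j'}(\xi_l^2+\eta_l^2),
\end{equation}
where $\xi_l=\re(\bar k_lx_{lj}+\bar k_{l'}x_{l'j})$ and $\eta_l=\re(\bar k_ly_{lj}-\bar k_{l'}y_{l'j})$.
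\item[(iii)] If $l\neq j,j'$ and $d_l=d_j$, then $x_{lj}=y_{lj}=0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Entry $j'$ of~\eqref{column} reads $q_jy_{j'j}=0$. If $q_j=0$, then $K=\imath(e_je_{j'}^H+e_{j'}e_j^H)\in\g_j$ commutes with $D$. By (C2), $0=[Y,K]_{jj}=-2\imath y_{j'j}$.

(ii) Take $K=K_0+FK_0F\in\g_j$ with $K_0=ke_j^H-e_jk^H$. Conjugation by $F$ shows that
$$\langle[D,K],[A,K]\rangle=2\tr([P,K_0][X,K])+2\tr([Q,K_0][Y,K]).$$
Here $[P,K_0]=P_jke_j^H+e_jk^HP_j$, and likewise for $Q$. Modulo the span of $e_j$ and $e_{j'}$, and by (i),
$$[X,K]e_j\equiv X_jk-\beta_jFk,\qquad[Y,K]e_j\equiv Y_jk.$$
The vectors $P_jk$ and $Q_jk$ are orthogonal to that span. Hence
\begin{align*}
\langle[D,K],[A,K]\rangle&=4\re\big(k^HP_j[X,K]e_j+k^HQ_j[Y,K]e_j\big)\\
&=4k^H(M_j-\beta_jP_jF)k.
\end{align*}
On the other hand, $[A,K]_{jj}=2\re k^HXe_j+2\imath\re k^HYe_j$, and $[A,K]_{j'j'}$ is its conjugate. For $l\neq j,j'$ we have $Ke_l=-\bar k_le_j-\bar k_{l'}e_{j'}$, which gives $[A,K]_{ll}=-2(\xi_l+\imath\eta_l)$. Thus~\eqref{main} is the inequality $\Phi_A(K)\leq0$ divided by four.

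(iii) For $k=ze_l$ the left-hand side of~\eqref{main} vanishes, and $z\in\mathbb{C}$ is arbitrary.
\end{proof}

\section{Local maxima of the objective function}\label{sec:local}

The aim of this section is the following theorem.

\begin{Theorem}\label{tm:local}
Let $\Ss$ be any of the four structures and let $A\in\D$.
\begin{itemize}
\item[(i)] If $Z$ is a local maximizer of $f$ on $\G$, then $Z^HAZ$ is diagonal. In particular, $Z$ is a global maximizer.
\item[(ii)] If $A$ has no eigenvalue on the critical axis, then the Hessian of $f$ has a positive eigenvalue at every stationary point that does not diagonalize $A$.
\end{itemize}
\end{Theorem}

We deduce it from a stronger statement, which is also needed in Section~\ref{sec:cvg}.

\begin{Proposition}\label{prop:diagonal}
Let $A\in\D$ satisfy \textnormal{(C1)} and \textnormal{(C2)}. If \textnormal{(C3)} holds or $Y$ is nonsingular, then $A$ is diagonal.
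\end{Proposition}

We call an index $j$ \emph{extreme} if $p_j=\min_lp_l$ and $q_j$ is the largest of the numbers $q_l$ with $p_l=p_j$. By symmetry, $q_j\geq0$. The next two lemmas show that the row and the column of an extreme index split off.

\begin{Lemma}\label{lemma:offaxis}
Let $A$ be normal and per-Hermitian, and assume \textnormal{(C1)} and \textnormal{(C2)}. If $j$ is extreme and $q_j>0$, then $X_je_j=Y_je_j=0$.
\end{Lemma}

\begin{proof}
Let $\tilde p_l$ and $\tilde q_l$ be the diagonal entries of $P_j$ and $Q_j$. By~\eqref{column}, $\tilde p_lx_{lj}+\tilde q_ly_{lj}=0$ for $l\neq j$. If $\tilde p_l=\tilde q_l=0$, then $l\neq j'$, and $x_{lj}=y_{lj}=0$ by Lemma~\ref{lemma:column}(iii). Hence there is a vector $h$ with $h_j=0$ such that
\begin{equation}\label{h}
X_je_j=Q_jh,\qquad Y_je_j=-P_jh.
\end{equation}
Since $A$ is normal,
\begin{equation}\label{null}
M_jh=-X_jY_je_j+Y_jX_je_j=0.
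\end{equation}

Entry $j'$ of~\eqref{h} gives $h_{j'}=-\beta_j/(2q_j)$. Put $k=h-h_{j'}e_{j'}$ and $\gamma=k^HP_jFk\in\mathbb{R}$. We have $P_je_{j'}=0$ and $Q_je_{j'}=-2q_je_{j'}$. From $YF=-FY$ and~\eqref{h} we get $Y_je_{j'}=FP_jk-2q_je_{j'}$. Therefore, using~\eqref{null},
$$M_je_{j'}=-2q_j(FP_jk-2q_je_{j'}),\qquad M_jk=-\beta_j(FP_jk-2q_je_{j'}).$$
The first formula gives $k^HM_je_{j'}=-2q_j\gamma$, and the second gives $e_{j'}^HM_jk=2q_j\beta_j$. As $M_j$ is Hermitian, it follows that
\begin{equation}\label{gamma}
\beta_j=-\gamma,\qquad k^H(M_j-\beta_jP_jF)k=2\gamma^2.
\end{equation}
Moreover, $k^HYe_j=-k^HP_jk$. Inequality~\eqref{main} now yields
$$2\gamma^2\geq2(k^HP_jk)^2+\sum_{l\neq j,j'}(\xi_l^2+\eta_l^2).$$

Because $j$ is extreme, $P_j$ is positive semidefinite. It commutes with $F$, so $|\gamma|\leq k^HP_jk$. Thus all $\xi_l$ and $\eta_l$ vanish. By~\eqref{h}, this means that
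$$\tilde q_l|k_l|^2+\tilde q_{l'}|k_{l'}|^2=0,\qquad\tilde p_l(|k_{l'}|^2-|k_l|^2)=0,\qquad l\neq j,j'.$$
If $\tilde p_l>0$, then $|k_l|=|k_{l'}|$, and $\tilde q_l+\tilde q_{l'}=-2q_j\neq0$ forces $k_l=0$. If $\tilde p_l=0$, then $\tilde q_l,\tilde q_{l'}\leq0$ because $j$ is extreme, so $\tilde q_lk_l=0$.

We have shown that $P_jk=Q_jk=0$. By~\eqref{gamma}, $\beta_j=0$. Hence $h=k$, and the claim follows from~\eqref{h}.
\end{proof}

Relation~\eqref{h} is one column of the $\Delta H$ form of Gabriel~\cite{Gabriel} and Ruhe~\cite{Ruhe87}. Identity~\eqref{null} was suggested by the fact that, for normal $A$ satisfying (C1), all matrices $D+\imath tA$ with $t\in\mathbb{R}$ are normal. This is an analogue of the family of flat connections attached to a harmonic map~\cite{Uhl}. The term $2\gamma^2$ in~\eqref{gamma} is the one caused by the structure.

If $q_j=0$, the vector $h$ need not exist. Here we use the full assumption $A\in\D$.

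\begin{Lemma}\label{lemma:onaxis}
Under the assumptions of Proposition~\ref{prop:diagonal}, if $j$ is extreme and $q_j=0$, then $X_je_j=Y_je_j=0$.
\end{Lemma}

\begin{proof}
After a real shift of $A$ we may assume $p_j=0$. Then $P$ is positive semidefinite and $Q$ vanishes on $\ker P$. Let $\R$ be the range of $P$, let $\R_\pm=\R\cap\V_\pm$, and let $L=\{l\leq n\mid p_l=0\}$. With the Moore--Penrose inverse $P^\dagger$, define
$$\Delta=QP^\dagger,\qquad T=X+Y\Delta,\qquad M=TP=XP+YQ.$$
The matrices $T$ and $M$ commute with $F$. Since $XY=YX$,
\begin{equation}\label{intertwine}
TY=YT^H.
\end{equation}

We first locate the eigenvalues of $T$. The matrix $M$ is Hermitian and vanishes on $\ker P$. Hence $\R$ is invariant under $T$, and $T=MP^\dagger$ on $\R$. For $l\in L$ we have $M_l=M$, and~\eqref{main} shows that $M\mp\beta_lP$ is positive semidefinite on $\R_\pm$. As $P$ is positive definite there,
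\begin{equation}\label{lower}
\text{the eigenvalues of $T$ on $\R_\pm$ are real and not smaller than }\max_{l\in L}(\pm\beta_l).
\end{equation}
By Lemma~\ref{lemma:column}(i) and (iii), the compression of $Y$ to $\ker P$ is zero, and the compression of $X$ maps $u_l^\pm$ to $\pm\beta_lu_l^\pm$. The space $\ker P$ is invariant under $T^H=X+\Delta Y$, and the range of $\Delta$ lies in $\R$. Therefore,
\begin{equation}\label{kernel}
T^Hu_l^\pm=\pm\beta_lu_l^\pm,\qquad Yu_l^\pm\in\R_\mp,\qquad l\in L.
\end{equation}

Next we show that $\beta_l=0$ for all $l\in L$. Suppose first that $Y$ is nonsingular. Choose $l\in L$ with the largest $|\beta_l|$, and choose the sign so that $\pm\beta_l=-|\beta_l|$. By~\eqref{intertwine} and~\eqref{kernel}, $Yu_l^\pm\in\R_\mp$ is an eigenvector of $T$ for the eigenvalue $-|\beta_l|$. Then~\eqref{lower} gives $-|\beta_l|\geq|\beta_l|$, as required.

Suppose instead that (C3) holds. For $l<m$ in $L$, the transformation $S_{lm}(\theta)$ replaces four zero diagonal entries by entries $\pm\frac12(\beta_l-\beta_m)\sin^2\theta$, and it leaves the others unchanged. It increases $f$ by $(\beta_l-\beta_m)^2\sin^4\theta$. Hence all $\beta_l$, $l\in L$, have a common value $\beta$. By~\eqref{lower} and~\eqref{kernel}, the matrices $T_+$ and $T_-$ have real spectra, with the smallest eigenvalues $\beta$ and $-\beta$, respectively.

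These two spectra coincide. Indeed, by Lemma~\ref{lemma:D}, $Y$ is a limit of nonsingular Hermitian matrices $\tilde Y$ that commute with $X$ and anticommute with $F$. For $\tilde T=X+\tilde Y\Delta$ we have $\tilde T\tilde Y=\tilde Y\tilde T^H$, so $\tilde T_+$ is similar to $\tilde T_-^H$. In the limit, $T_+$ and $T_-^H$ have the same characteristic polynomial. Thus $\beta=-\beta=0$.

In both cases~\eqref{kernel} now gives $T^He_j=0$ and $Ye_j\in\R$. For $k=P^\dagger Ye_j$ we obtain
$$Mk=TYe_j=YT^He_j=0.$$
By~\eqref{main}, $k^HPk=k^HYe_j=0$. Hence $Ye_j=Pk=0$ and $Xe_j=T^He_j-\Delta Ye_j=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diagonal}]
Let $j$ be extreme. By Lemmas~\ref{lemma:offaxis} and~\ref{lemma:onaxis}, $e_j$ is a common eigenvector of $X$ and $Y$, and then so is $e_{j'}$. The rows and columns $j,j'$ of $A$ therefore vanish off the diagonal.

Deleting them leaves a normal per-Hermitian matrix of order $2n-2$ and removes one eigenvalue $p_j$ from each of $X_+$ and $X_-$. By Lemma~\ref{lemma:D}, the smaller matrix again belongs to $\D$. It inherits the other assumptions, so we conclude by induction on $n$.
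\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:local}]
Replacing $A$ by $Z^HAZ$, we may take $Z=I$. A local maximizer satisfies (C1)--(C3), so Proposition~\ref{prop:diagonal} gives (i). In (ii), the matrix $Y$ is nonsingular and (C1) holds. If $A$ is not diagonal, then (C2) must fail.
\end{proof}

\section{Jacobi-type algorithm with a global guarantee}\label{sec:algorithm}

\subsection{Structure-preserving transformations}

We use one kind of transformation for each of the conditions (C1)--(C3). For the current matrix $A$, the \emph{candidates} are the following elements of $\G$.
\begin{itemize}
\item[(1)] \emph{Jacobi rotations.} For each pivot pair $(j,l)$, take a rotation $\exp K_{jl}(z)$ that maximizes $f_A$. This is the step used in~\cite{BK}.
\item[(2)] \emph{Column rotations.} For each $j\leq n$, take a maximizer $K$ of $\Phi_A$ on $\{K\in\g_j\mid\|K\|_F=1\}$. Then take a matrix $e^{tK}$, $|t|\leq1$, that maximizes $f_A$.
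\item[(3)] \emph{Exchanges.} For each $j<l\leq n$, take $S_{jl}(\pi/2)$.
\end{itemize}
Ties are broken arbitrarily. Candidates (1) and (3) act on at most four rows and columns. A candidate (2) requires a real symmetric eigenvalue problem of order $4n-2$ and a line search. Its generator has rank at most four.

\subsection{Algorithm}

Each iteration applies the best candidate. Any further steps that do not decrease $f$, such as ordinary Jacobi sweeps, may follow.

\begin{Algorithm}\label{agm}
\hrule\vspace{1ex}
\emph{Jacobi-type algorithm with column rotations and exchanges}
\vspace{0.5ex}\hrule
\begin{algorithmic}
\State \textbf{Input:} $A\in\Ss$, $Z_0\in\G$.
\State \textbf{Output:} matrices $N_k\in\D$.
\For{$k=0,1,2,\ldots$}
\State $A^{(k)}=Z_k^HAZ_k$
\State $N_k=Z_k\diag(A^{(k)})Z_k^H$
\State Choose a candidate $R_k$ for $A^{(k)}$ with the smallest $\off(R_k^HA^{(k)}R_k)$.
\State Set $Z_{k+1}=Z_kR_k$, or take any $Z_{k+1}\in\G$ with $f(Z_{k+1})\geq f(Z_kR_k)$.
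\EndFor
\end{algorithmic}
\hrule
\end{Algorithm}

\section{Convergence}\label{sec:cvg}

\subsection{Convergence of Algorithm~\ref{agm}}

\begin{Theorem}\label{tm:cvg}
For every $n$ there is $\delta_n\in(0,1)$ with the following property. For any of the four structures, every $A\in\Ss$ of order $2n$, and every $Z_0\in\G$, Algorithm~\ref{agm} gives
$$\|A-N_k\|_F\leq\max\big\{(1-\delta_n)^k\|A-N_0\|_F,\ \nu(A)/\delta_n\big\},\qquad k\geq0.$$
In particular, if $A\in\D$, then $N_k\to A$ at a linear rate that depends only on $n$.
\end{Theorem}

The proof uses two lemmas. In both of them the diagonal of $A$ may be arbitrarily large compared with $\off(A)$.

\begin{Lemma}\label{lemma:gain}
Let $\off(A)=1$, and let $K\in\g$ satisfy $\|K\|_F=1$ and $\lambda=\Phi_A(K)>0$. Then $\off(e^{-tK}Ae^{tK})^2\leq1-2^{-17}\lambda^3$ for some $t\in[-1,1]$.
\end{Lemma}

\begin{proof}
Write $A=D+B$ and $\rho=\|[D,K]\|_F$. Since $\|[B,K]\|_F\leq2$ and $\diag[D,K]=0$, formula~\eqref{Phi} gives $0<\lambda\leq4+2\rho-\rho^2$. Thus $\lambda\leq5$, $\rho\leq4$, and $\|[A,K]\|_F\leq6$.

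Let $B(t)$ be the off-diagonal part of $e^{-tK}Ae^{tK}$. Its first three derivatives have norms at most $6$, $12$, and $24$, and $\|B(t)\|_F\leq7$ on $[-1,1]$. Hence $\varphi(t)=\|B(t)\|_F^2$ satisfies $|\varphi'''|\leq768$ there. By~\eqref{taylor},
$$\tfrac12\big(\varphi(t)+\varphi(-t)\big)\leq1-\lambda t^2+128t^3,\qquad0\leq t\leq1.$$
Now take $t=\lambda/256$.
\end{proof}

\begin{Lemma}\label{lemma:uniform}
For every $n$ there is $\delta_n\in(0,1)$ such that, if $A\in\Ss$ and $\nu(A)\leq\delta_n\off(A)$, then some candidate $R$ satisfies $\off(R^HAR)\leq(1-\delta_n)\off(A)$.
\end{Lemma}

\begin{proof}
Assume the contrary. After scaling, there are per-Hermitian matrices $A_m=D_m+B_m$, with $D_m=\diag(A_m)$, such that $\|B_m\|_F=1$, $\nu(A_m)\to0$, and
\begin{equation}\label{nogain}
\off(R^HA_mR)\geq1-o(1)\quad\text{for all candidates $R$ chosen for $A_m$.}
\end{equation}
In particular,~\eqref{nogain} holds uniformly for all Jacobi rotations. Choose $\tilde A_m\in\D$ with $\tilde A_m-A_m\to0$.

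Pass to a subsequence along which $B_m\to B$ and each difference $d_j^{(m)}-d_l^{(m)}$ either converges, or tends to infinity with a convergent phase. Write $j\sim l$ in the first case, and call the equivalence classes \emph{clusters}. The map $j\mapsto j'$ takes each cluster $c$ to a cluster $c'$. Below, blocks always refer to the partition into clusters.

Choose shifts $s_c^{(m)}$, with $s_{c'}^{(m)}=\overline{s_c^{(m)}}$, such that $d_j^{(m)}-s_c^{(m)}$ converges for $j\in c$. By adding constants to the shifts, we arrange that limits belonging to different clusters are at distance at least $2$. The shifts form a per-Hermitian diagonal matrix $\Sigma_m$, and
$$A_m-\Sigma_m\to A_\infty=D_\infty+B,\qquad\off(A_\infty)=1.$$
We will show that $A_\infty\in\D$ and that it satisfies (C1)--(C3). This contradicts Proposition~\ref{prop:diagonal}.

\emph{Step 1: $B$ is block diagonal.} Let $j\not\sim l$. Put $r_m=|d_j^{(m)}-d_l^{(m)}|$ and $\omega=\lim(d_j^{(m)}-d_l^{(m)})/r_m$. Divide entry $(j,l)$ of $[\tilde A_m,\tilde A_m^H]=0$ by $r_m$. Since $\tilde A_m-D_m\to B$, the limit is
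\begin{equation}\label{far}
\omega\bar b_{lj}-\bar\omega b_{jl}=0.
\end{equation}
Now take $K=K_{jl}(z)$, $\Omega=\lim[K,D_m]/r_m$, and $R_m=\exp(tK/r_m)$ with a fixed $t\in\mathbb{R}$. Then $R_mD_mR_m^H=D_m+t\Omega+o(1)$, so
$$\off(R_m^HA_mR_m)\leq\|A_m-R_mD_mR_m^H\|_F\to\|B-t\Omega\|_F.$$
By~\eqref{nogain}, $\|B-t\Omega\|_F\geq\|B\|_F$ for all $t$. Therefore
$$0=\langle B,\Omega\rangle=-2\re\big(\bar z(\bar\omega b_{jl}+\omega\bar b_{lj})\big),$$
where the two terms of~\eqref{generator} contribute equally. This holds for every $z$. Together with~\eqref{far} it gives $b_{jl}=b_{lj}=0$.

\emph{Step 2: $A_\infty\in\D$.} The off-diagonal blocks of the normal matrices $\tilde A_m$ tend to zero. Hence the commutator of each diagonal block with its adjoint tends to zero. This commutator is not affected by a shift, so $A_\infty$ is normal.

Let $X_\infty$ be the Hermitian part of $A_\infty$. The Hermitian part of $\tilde A_m$ is $X_\infty+\re\Sigma_m+o(1)$, and its restrictions to $\V_+$ and $\V_-$ have the same eigenvalues. Fix a cluster $c$ with $c'=c$, so that $s_c^{(m)}$ is real. Let $\psi$ be a continuous function on $\mathbb{R}$ with compact support. Weyl's perturbation theorem, applied on $\V_+$ and on $\V_-$, gives
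$$\tr\big(F\,\psi(X_\infty+\re\Sigma_m-s_c^{(m)}I)\big)\to0.$$
The argument of $\psi$ is block diagonal, so only clusters $b$ with $b'=b$ contribute to this trace. For such $b\neq c$, the real numbers $s_b^{(m)}-s_c^{(m)}$ tend to infinity in modulus, and the contribution is eventually zero. The contribution of $c$ does not depend on $m$, so it is zero as well.

Summing over these clusters $c$, we get $\tr(F\psi(X_\infty))=0$ for every $\psi$. Thus $(X_\infty)_+$ and $(X_\infty)_-$ have the same eigenvalues, and Lemma~\ref{lemma:D} applies.

\emph{Step 3: conditions \textnormal{(C1)} and \textnormal{(C3)}.} A block diagonal Jacobi rotation or exchange $R$ commutes with $\Sigma_m$. Hence
$$\off(R^HA_\infty R)=\lim\off(R^HA_mR)\geq\off(A_\infty).$$
The exchanges relevant to (C3) are block diagonal, because equal entries of $D_\infty$ belong to one cluster. This proves (C3). It also shows that the derivative of $f_{A_\infty}$ at $I$ along $K_{jl}(z)$ vanishes for $j\sim l$. For $j\not\sim l$ it vanishes because $A_\infty$ is block diagonal. This proves (C1).

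\emph{Step 4: condition \textnormal{(C2)}.} Split $K\in\g_j$ into its block diagonal part $K_1$ and the remainder $K_2$. Both belong to $\g_j$. Since $A_\infty$ is block diagonal, we have $\Phi_{A_\infty}(K)=\Phi_{A_\infty}(K_1)+\Phi_{A_\infty}(K_2)$ and $\diag[A_\infty,K_2]=0$. The separation of the clusters gives
$$\|[D_\infty,K_2]\|_F\geq2\|K_2\|_F\geq\|[B,K_2]\|_F,$$
so $\Phi_{A_\infty}(K_2)\leq0$.

The matrix $K_1$ commutes with $\Sigma_m$, so $\Phi_{A_m}(K_1)\to\Phi_{A_\infty}(K_1)$. If this limit were positive, the maximum of $\Phi_{A_m}$ on the unit sphere of $\g_j$ would exceed a fixed positive number for all large $m$. Lemma~\ref{lemma:gain} would then contradict~\eqref{nogain}. Hence (C2) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:cvg}]
We have $\|A-N_k\|_F=\off(A^{(k)})$ and $\nu(A^{(k)})=\nu(A)$. The sequence $\off(A^{(k)})$ does not increase. By Lemma~\ref{lemma:uniform}, it is multiplied by at most $1-\delta_n$ in each iteration in which it exceeds $\nu(A)/\delta_n$.
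\end{proof}

We do not know whether $1/\delta_n$ can be bounded by a polynomial in $n$.

\subsection{Jacobi rotations with damped angles}

For normal matrices with no eigenvalue on the critical axis, Jacobi rotations alone suffice from almost every starting point. List the nonzero matrices $K_{jl}(1)$ and $K_{jl}(\imath)$, in any fixed order, as $K_1,\ldots,K_r$. For $\tau>0$, a \emph{damped sweep} $\Psi:\G\to\G$ consists of the steps
$$Z\leftarrow Z\exp\big(\tau g_s(Z)K_s\big),\qquad g_s(Z)=\frac{d}{dt}f(Ze^{tK_s})\Big|_{t=0},\qquad s=1,\ldots,r.$$

\begin{Theorem}\label{tm:damped}
Let $A\in\N\cap\Ss$ have no eigenvalue on the critical axis. For every sufficiently small $\tau>0$ and for Haar-almost every $Z_0\in\G$, the sequence $\Psi^k(Z_0)$ converges to a matrix that diagonalizes $A$.
\end{Theorem}

\begin{proof}
Given Theorem~\ref{tm:local}(ii), the argument is standard. The derivatives of $f$ along diagonal elements of $\g$ vanish, so $\sum_sg_s^2$ is comparable to $\|\grad f\|^2$. For small $\tau$, the map $\Psi$ is a diffeomorphism, and each step increases $f$ by at least $\tau g_s^2/2$. The functions $g_s$ are Lipschitz, so during a sweep they change by $O(\tau\|\grad f(Z)\|)$. Thus there are $c,C>0$ such that
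\begin{equation}\label{ascent}
f(\Psi(Z))-f(Z)\geq c\|\grad f(Z)\|^2,\qquad\|\Psi(Z)-Z\|_F\leq C\|\grad f(Z)\|.
\end{equation}
For a real analytic function on a compact manifold, these inequalities and the {\L}ojasiewicz inequality imply that every orbit converges to a stationary point~\cite{AMA}.

Consider a stationary point that does not diagonalize $A$. Let $H$ be the Hessian of $f$ there, $\lambda$ its smallest positive eigenvalue, and $\Lambda$ the differential of $\Psi$. The quadratic terms of~\eqref{ascent} give
$$\langle H\Lambda v,\Lambda v\rangle\geq\langle Hv,v\rangle+2c\|Hv\|^2\geq(1+2c\lambda)\langle Hv,v\rangle.$$
Iterating from a vector with $\langle Hv,v\rangle>0$ shows that $\Lambda$ has spectral radius greater than one. For a $C^1$ map with an everywhere nonsingular differential, the points whose orbits converge to such fixed points form a set of measure zero~\cite{Lee}.
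\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that Theorem~\ref{tm:local} fails under perturbation, and that Theorem~\ref{tm:cvg} fails if only Jacobi rotations are used. Part (ii) covers the algorithm of~\cite{BK} with any pivot strategy.

\begin{Theorem}\label{tm:trap}
Let $n=2$ and $C>0$. For each of the four structures there is a nonempty open subset of $\Ss$ whose elements $A$ have no eigenvalue on the critical axis and satisfy the following.
\begin{itemize}
\item[(i)] The function $f_A$ has a local maximizer $Z$ with $\off(Z^HAZ)>C\nu(A)$.
\item[(ii)] If $Z_0=I$, $Z_{k+1}=Z_kR_k$ with Jacobi rotations $R_k$, and $f_A(Z_k)$ does not decrease, then $\off(Z_k^HAZ_k)>C\nu(A)$ for all $k$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $0<\epsilon<\min\{1,1/(3C)\}$, $r=\sqrt{1+\epsilon^2}$, and
$$A_\epsilon=\begin{bmatrix}\imath\epsilon&0&0&r\\0&0&-1&0\\0&-1&0&0\\r&0&0&-\imath\epsilon\end{bmatrix}.$$
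By Lemma~\ref{lemma:D}, $A_0\in\D$. Hence $\nu(A_\epsilon)\leq\|A_\epsilon-A_0\|_F\leq2\epsilon$.

For $Z\in\G$, let $U$ and $V$ be the matrices of $Z_+$ and $Z_-$ in the bases $(u_j^\pm)$. Set
$$a=|U_{21}|^2,\qquad b=|V_{21}|^2,\qquad\sigma(Z)=a(1-b)+b(1-a)\geq|a-b|.$$
The first two diagonal entries of $Z^HA_\epsilon Z$ have real parts $\pm\frac12(1+r)(b-a)$ and imaginary parts $\epsilon\re(\bar U_{1j}V_{1j})$, $j=1,2$. Therefore
\begin{equation}\label{trap}
f_{A_\epsilon}(Z)\leq9(a-b)^2+2\epsilon^2(1-\sigma(Z)),\qquad f_{A_\epsilon}(I)=2\epsilon^2.
\end{equation}

Every Jacobi rotation has $V=U$ or $V=U^{-1}$. If $\sigma(Z)=0$, then $Z_+$ and $Z_-$ are both diagonal or both antidiagonal. So $ZR$ has $a=b$ for every Jacobi rotation $R$. By compactness there is $\eta>0$ such that $\sigma(Z)\leq\eta$ implies $|a-b|\leq\epsilon^2/9$ for all these products, including $R=I$. For them,~\eqref{trap} gives
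\begin{equation}\label{barrier}
f_{A_\epsilon}(ZR)\leq2\epsilon^2-\epsilon^2\sigma(ZR).
\end{equation}

Let $A\in\Ss$ be so close to $A_\epsilon$ that $\|A-A_\epsilon\|_F<\epsilon$ and $|f_A-f_{A_\epsilon}|<\epsilon^2\eta/2$ on $\G$. If $\sigma(Z)\leq\eta$ and $f_A(ZR)\geq f_A(I)$, then~\eqref{barrier} forces $\sigma(ZR)<\eta$. Thus every sequence in (ii) stays in the set $\{\sigma<\eta\}$. Also, a maximizer of $f_A$ on $\{\sigma\leq\eta\}$ lies in $\{\sigma<\eta\}$, so it is a local maximizer on $\G$. On this set, $\off(Z^HA_\epsilon Z)^2\geq\|A_\epsilon\|_F^2-2\epsilon^2\geq4$. Consequently,
$$\off(Z^HAZ)\geq1>3C\epsilon\geq C\nu(A).$$

It remains to move the eigenvalues off the real axis. The eigenvalues of $A_\epsilon$ are $\lambda=\pm1$, with the eigenvectors $(r,0,0,\lambda-\imath\epsilon)^T$ and $(0,1,-\lambda,0)^T$. These four vectors are orthogonal with respect to the form $v^HFw$, and the form has both signs on each eigenspace. Normalize the two vectors $v,w$ of each eigenspace so that $v^HFv=1=-w^HFw$, and define $Ev=w$, $Ew=-v$. Then $FE$ is Hermitian, and $A_\epsilon+tE$ has the eigenvalues $\pm1\pm\imath t$. For small $t>0$, a small neighborhood of this matrix in $\Ss$ has all the required properties.
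\end{proof}

For $A_0\in\D$ we have $f(Z)=4(a-b)^2$. The identity is then a nonoptimal stationary point with zero Hessian. Hence the assumption on the eigenvalues in Theorem~\ref{tm:local}(ii) cannot be omitted.

The second example concerns problem~\eqref{problem} itself. It shows that the conclusion of Theorem~\ref{tm:local} is lost if the approximating matrix may range over all of $\N\cap\Ss$ instead of $\D$.

\begin{Proposition}\label{prop:full}
Let $\Ss$ be the class of per-Hermitian $4\times4$ matrices and let $A=\diag(1+\imath,-1+\imath,-1-\imath,1-\imath)\in\D$. The function $N\mapsto\|A-N\|_F$ on $\N\cap\Ss$ has a local minimum with the value $\sqrt6$.
\end{Proposition}

\begin{proof}
Identify $\V_\pm$ with $\mathbb{C}^2$ through the bases $(u_j^\pm)$. For the matrix $A$, we have $X_+=X_-=W:=\diag(1,-1)$, and $Y:\V_-\to\V_+$ is the identity. For $N\in\N\cap\Ss$ with exactly two real eigenvalues, the corresponding three blocks are
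$$puu^H+\lambda(I-uu^H),\qquad pvv^H+\mu(I-vv^H),\qquad quv^H,$$
with unit vectors $u,v$ and real $p,q,\lambda,\mu$. Conversely, any such blocks define a matrix in $\N\cap\Ss$.

Write $u^HWu=s+t$, $v^HWv=s-t$, and $w=1+s^2-t^2$. Minimizing over $p,q,\lambda,\mu$ gives
$$\|A-N\|_F^2\geq8-4s^2-2t^2-2|u^Hv|^2.$$
For $w>0$, the triangle inequality gives $2|u^Hv|^2\leq w+\sqrt{w^2-4s^2}\leq2w-2s^2/w$. Hence
$$\|A-N\|_F^2\geq6+2s^2(1/w-3)\geq6\qquad\text{if }0<w\leq1/3.$$

Let $N_*$ correspond to $u=(\cos\frac{\pi}{12},\sin\frac{\pi}{12})^T$, $v=(\sin\frac{\pi}{12},\cos\frac{\pi}{12})^T$, $p=0$, $q=\frac12$, and $\mu=-\lambda=\frac{\sqrt3}{2}$. Then $w=\frac14$ and $\|A-N_*\|_F^2=6$. The eigenvalues $\pm\frac{\imath}{2}$ and $\pm\frac{\sqrt3}{2}$ of $N_*$ are simple. By the symmetry of the spectrum, every $N\in\N\cap\Ss$ near $N_*$ has exactly two real eigenvalues. Its projectors $uu^H$ and $vv^H$ are near those of $N_*$, so $0<w<\frac13$. Thus $N_*$ is a local minimizer.
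\end{proof}

\end{document}
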